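# Limits of Nonlinear Pricing for Influential Nodes under Uniform Demand

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A social network provider that sells seed nodes wants the price of a seed set to track its influence spread. Zhu, Tang and Tang (PVLDB 2020) found the per-node prices that minimize the mean squared difference, or *divergence*, on a uniformly random subset of $n$ candidates. Any substantial improvement on their optimum $D^*$ requires a tariff that is not additive.

We determine how much such tariffs can gain in the worst case, under the same uniform demand. Whenever the spread is a coverage function, as in the Independent Cascade (IC) and Linear Threshold (LT) models, a flat fee and $\mu n$ bundle adjustments reduce the divergence to at most $(\sqrt{1+\mu}-\sqrt\mu)^2D^*$. For fixed $\mu$ and $n\to\infty$, no tariff of any form described by $\mu n\log_2 n$ extra bits guarantees a better constant on IC networks. We also find the optimal ratio, up to absolute constants, for all lengths from $n\log_2 n$ to $2^{n^{1/4}}$ bits. Finally, we give two settings in which no constant-factor gain can be guaranteed: any number of bundles of at most $(\frac12-\varepsilon)\log_2 n$ nodes, and submodular threshold models with tariffs of up to $2^{n/200}$ bits.

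## 1. INTRODUCTION

In influencer marketing, an advertiser pays selected users of an online social network to start a campaign. The advertiser cannot see the network, so the posted prices are its guide to what a set of users can achieve. Zhu, Tang and Tang [14, 15] proposed choosing these prices to minimize the divergence between the price and the influence spread of a random seed set. They solved the problem in closed form when the price of a set is the sum of its members' prices.

Some divergence remains because audiences overlap. It could be removed by quoting a price for each of the $2^n$ seed sets, an option that [14] sets aside as impractical. Between these extremes lie pair discounts, larger bundles, volume discounts and arbitrary price calculators. We ask how far they can improve on the optimal additive prices.

There are two difficulties. An upper bound must be relative to the optimum $D^*$ of the network at hand, which may be tiny compared with the squared spread. A lower bound must cover every way of encoding a tariff, and it cannot rely on a few special seed sets, since these carry almost no probability.

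Our contributions are listed below. All of them assume uniformly random seed sets, and logarithms are to base 2.

- **Short tariffs.** Let $\varphi(\mu)=(\sqrt{1+\mu}-\sqrt\mu)^2$. For every coverage spread, a flat fee, node prices and $M$ bundle adjustments achieve divergence at most $\varphi(M/n)D^*$ (Theorem 1). Among all schemes with $B\le n^{1+o(1)}$ extra bits, the best worst-case ratio is $(1+o(1))\varphi(B/(n\log n))$ (Theorem 2). Bundles are thus optimal even in the leading constant.
- **Long tariffs.** For $n\log n\le B\le 2^{n^{1/4}}$, the best worst-case ratio over coverage spreads is $\Theta(\sqrt d\,3^{-d}\,n\log n/B)$, where $d$ is the least integer with $\binom nd\ge B$ (Theorem 3).
- **Bundle size.** We give the exact worst-case ratio over coverage spreads for unlimited bundles of bounded size. It drops from 1 to 0 in a Gaussian window around size $\frac12\log n$ (Theorem 4).
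- **Other diffusion models.** With submodular threshold functions, even $2^{n/200}$ extra bits cannot guarantee a ratio below $1-o(1)$ (Theorem 5).

For example, take $n=1000$, the largest candidate set tested in [14]. On some IC network, adjustments for all 499,500 pairs leave more than 73% of $D^*$. On every IC network, 1000 well-chosen bundles leave less than 18%.

Section 2 discusses earlier work and Section 3 fixes notation. Sections 4 and 5 treat short and long tariffs. Section 6 proves the last two results, and Section 7 concludes.

## 2. RELATED WORK

Kempe et al. [9] formulated influence maximization under the IC, LT and general threshold models, and Borgs et al. [3] introduced reverse reachable (RR) sets. The pricing objective and its additive optimum are due to Zhu et al. [14, 15]. In game theory, Hammer and Holzman [8] related least-squares linear approximation to the Banzhaf value, and Grabisch et al. [7] treated higher degrees.

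The closest technical work is that of Feldman and Kothari [6]. They showed that the Fourier coefficients of a coverage function have bounded $\ell_1$ norm and decrease in magnitude under inclusion, and they used both facts to find sparse approximations. We use both facts too. The resulting $O(1/M)$ squared error for $M$ terms is a case of Stechkin's inequality (see [5]). Approximation of disjunctions by polynomials of logarithmic degree is also known [2]. These bounds measure error against the range of the function rather than against $D^*$.

Sketches of coverage functions that are accurate on *every* set were studied by Badanidiyuru et al. [1]. Chierichetti et al. [4], building on Liberty et al. [10], showed that such sketches need $\Omega(n^2)$ bits even for a small constant error. That bound does not apply to mean squared error on a uniformly random set. Yaroslavtsev and Zhou [13] do consider squared error, but they compress the input set of a known function.

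We also use Maurey's sampling method [11] and a counting argument of the kind used for entropy numbers of $\ell_1$ balls [12]. To our knowledge, the sharp comparison with $D^*$, the matching bounds for arbitrary tariffs and the bundle-size threshold are new.

## 3. PRELIMINARIES

### 3.1 Influence Spread

Let $C=\{1,\dots,n\}$ be the candidates in a network with node set $V$, and let $\sigma(S)$ be the expected number of nodes activated by $S\subseteq C$. We call $\sigma$ a *coverage spread* if
$$\sigma(S)=\sum_{\emptyset\ne R\subseteq C}w_R\,\mathbf 1[S\cap R\neq\emptyset],\qquad w_R\ge0 .$$
This holds in the IC and LT models, where $w_R$ is $|V|$ times the probability that a random RR set meets $C$ exactly in $R$ [3, 9].

Let $S$ be a uniformly random subset of $C$ and write $\|f\|^2=\mathbb E f(S)^2$. The functions $\chi_T(S)=(-1)^{|S\cap T|}$ form an orthonormal basis. For $T\neq\emptyset$, we call $-\mathbb E[f\chi_T]$ the *coefficient* of $f$ at $T$. Let $a_T$ denote the coefficients of $\sigma$, with $a_i=a_{\{i\}}$. Since $\sigma(\emptyset)=0$,
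$$\sigma=\sum_{T\ne\emptyset}a_T(1-\chi_T).$$
For a coverage spread, the identity $\mathbf 1[S\cap R=\emptyset]=2^{-|R|}\sum_{T\subseteq R}\chi_T(S)$ gives
$$a_T=\sum_{R\supseteq T}\bar w_R,\qquad \bar w_R:=2^{-|R|}w_R. \tag{1}$$
Hence $a_T\ge a_{T'}\ge0$ for $\emptyset\neq T\subseteq T'$, as in [6]. We define
$$L=\sum_{|T|\ge2}a_T,\qquad W=\sum_{|T|\ge2}a_T^2,\qquad A_j(k)=\sum_{i>j}\binom ki .$$
Note that $2^k/4\le A_1(k)\le 2^k$ for $k\ge2$.

### 3.2 Price Profiles and Tariffs

A *tariff* is any function $P:2^C\to\mathbb R$, and its *divergence* is $\|P-\sigma\|^2$. By Parseval's identity, the divergence is at least the squared distance between the coefficients of $P$ and $\sigma$ on any family of sets.

A price profile $p$ defines the tariff $\sum_{i\in S}p_i$. Following [14, Section 5.4], we fix its total at $b=2\,\mathbb E\sigma$. The next lemma rewrites the optimum of [14] and shows that this choice of total hardly matters.

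**Lemma 1.** *Suppose that $L\ge0$ and all $a_i\ge0$. The optimal profile of total $b$ is $p_i^*=2a_i+2L/n$, and its divergence is*
$$D^*=W+L^2/n. \tag{2}$$
*Every profile, whatever its total, has divergence at least $\frac n{n+1}D^*$.*

*Proof.* Put $u_i=p_i/2-a_i$. The tariff equals $\sum_i\frac{p_i}2(1-\chi_{\{i\}})$, so its divergence is
$$\Big(L-\sum_iu_i\Big)^2+\sum_iu_i^2+W.$$
The total is $b$ exactly when $\sum_iu_i=L$, and then the minimum is at $u_i=L/n$. For any total, the $n+1$ squared numbers sum to $L$, so their squares sum to at least $L^2/(n+1)$. □

**Definition 1.** A *$B$-bit scheme* is a rule that assigns a tariff to each triple $(p^*,L,\text{message})$, where the message lies in $\{0,1\}^B$. The provider knows $\sigma$ and selects the message. Let $\rho(n,B)$ be the infimum of all $\gamma$ such that some $B$-bit scheme achieves divergence at most $\gamma D^*$ on every coverage spread with $n$ candidates.

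Thus the exact additive optimum and the number $L$ are free, and $B$ counts the additional information. The free data determine $\mathbb E\sigma$ and every $a_i$. No computational restriction is placed on a scheme. A coverage spread with $L=0$ is priced exactly by $p^*$, so our upper bounds assume $L>0$.

## 4. SHORT TARIFFS & THE EXACT RATIO

We first construct bundle tariffs and then prove that no scheme does better.

### 4.1 Bundle Tariffs

An *$M$-bundle tariff* has the form
$$P(S)=c_0+\sum_{i\in S}c_i+\sum_{T\in\mathcal F}c_T\mathbf 1[T\subseteq S],\qquad |\mathcal F|\le M,$$
where the adjustments $c_T$ may have either sign. We will use two consequences of $\varphi(\mu)=(\sqrt\mu+\sqrt{1+\mu})^{-2}$:
$$\varphi(\mu)\ge\frac1{4(1+\mu)},\qquad \varphi(c\mu)\le\frac{\varphi(\mu)}c\quad(0<c\le1). \tag{3}$$

**Theorem 1.** *For every coverage spread and every integer $M\ge0$, some nonnegative $M$-bundle tariff has mean $\mathbb E\sigma$ and divergence at most $\varphi(M/n)D^*$.*

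*Proof.* Order the sets of size at least 2 by decreasing $a_T$, placing smaller sets first in ties. Let $\mathcal F$ consist of the first $M$, or of all of them if there are fewer. Set
$$P=\mathbb E\sigma-\sum_ia_i\chi_{\{i\}}-\sum_{T\in\mathcal F}a_T\chi_T .$$
By (1), $\mathcal F$ is closed under taking subsets of size at least 2. Since $\chi_T(S)=\sum_{U\subseteq T}(-2)^{|U|}\mathbf 1[U\subseteq S]$, the function $P$ is an $M$-bundle tariff. It is nonnegative because $\mathbb E\sigma=\sum_{T\neq\emptyset}a_T$.

Its divergence $X$ is the sum of the squares of the omitted coefficients. Suppose $X>0$, and let $\tau$ be the largest omitted coefficient. Then $W\ge X+M\tau^2$ and $L\ge M\tau+X/\tau$. With $\mu=M/n$, equation (2) and the AM–GM inequality give
$$D^*\ge(1+2\mu)X+\mu(1+\mu)n\tau^2+\frac{X^2}{n\tau^2}\ge\Big(1+2\mu+2\sqrt{\mu(1+\mu)}\Big)X=\frac X{\varphi(\mu)}.\qquad\square$$

As in [6], monotonicity of the coefficients lets a best-first search find $\mathcal F$. It evaluates $O(n(n+M))$ coefficients, each of which is an expectation over RR sets by (1).

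### 4.2 Networks with Identical Prices

Let $H=(R_1,\dots,R_m)$ be a list of $k$-subsets of $C$, where $k\ge2$. Let $\deg(i)$ count the listed sets that contain $i$. The IC network $G_H$ has the following edges, all with probability 1.

1. For each $R_e$, there are $2^k$ new nodes whose in-neighbors are the members of $R_e$.
2. For each candidate $i$, there are $2(m-\deg(i))$ new nodes whose only in-neighbor is $i$.

**Lemma 2.** *In $G_H$, we have $a_T=|\{e:T\subseteq R_e\}|$ for $|T|\ge2$, and $L=mA_1(k)$. The pair $(p^*,L)$ depends only on $n$, $k$ and $m$.*

*Proof.* The first two claims follow from (1). Each candidate also activates itself, so $a_i=\frac12+(m-\deg(i))+\deg(i)=m+\frac12$. Now apply Lemma 1. □

A scheme must therefore serve all these networks with the same $2^B$ tariffs. The next lemma limits how well it can do so.

**Lemma 3.** *Let $H$ be a uniformly random $m$-subset of an $N$-set, let $0<\eta<1$, and let $1\le q\le m$ be an integer. Fix at most $2^B$ vectors in $\mathbb R^N$. With probability at least $1-2^{B+m}\big(2m/(\eta^2N)\big)^q$, each of these vectors $y$ satisfies*
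$$\|y-\mathbf 1_H\|_2^2\ge(1-\eta)^2(m-q).$$

*Proof.* Fix $y$ and let $U=\{e:y_e>\eta\}$. If $|U|>2m/\eta^2$, the coordinates in $U\setminus H$ contribute at least $m$. Otherwise,
$$\Pr[|H\cap U|\ge q]\le\binom mq\Big(\frac{|U|}N\Big)^q\le2^m\Big(\frac{2m}{\eta^2N}\Big)^q.$$
When $|H\cap U|<q$, the coordinates in $H\setminus U$ contribute at least $(1-\eta)^2(m-q)$. A union bound over $y$ finishes the proof. □

### 4.3 Optimality among All Schemes

**Theorem 2.** *Let $B\le n^{1+o(1)}$ and $\mu=B/(n\log n)$. As $n\to\infty$,*
$$\rho(n,B)=(1+o(1))\,\varphi(\mu).$$
*The upper bound is achieved by bundle tariffs. The lower bound holds on IC networks with in-degrees at most 2.*

*Proof.* First suppose that $\mu$ is bounded away from 0. Fix $0<\eta<1/4$.

*Upper bound.* Take the tariff of Theorem 1 with $M=\lfloor(1-\eta)\mu n\rfloor$. Round each $a_T$ with $T\in\mathcal F$ down to a multiple of $\delta=\eta L/(n+M)$. By orthogonality, (2) and (3), this increases the divergence by at most
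$$M\delta^2\le\frac{\eta^2L^2}{n+M}\le4\eta^2\varphi(M/n)D^*.$$
By (3), the total divergence is at most $(1+O(\eta))\varphi(\mu)D^*$.

To encode $\mathcal F$, let the parent of a set be that set without its largest element. This defines a forest whose roots are the $n$ singletons. Its shape takes $2(n+M)$ bits, and the added elements take $M\lceil\log n\rceil$ bits. The integers $\lfloor a_T/\delta\rfloor$ sum to at most $(n+M)/\eta$, so they take at most $M+(n+M)/\eta$ bits in unary. The total length is at most $(1-\eta)B+O((n+M)/\eta)$, which is below $B$ for large $n$.

*Lower bound.* Put
$$x=\mu+\sqrt{\mu^2+\mu},\qquad m=\lceil xn\rceil,\qquad q=\lceil(1+\eta)\mu n\rceil.$$
Then $2\mu\le x\le2\mu+1$, and direct calculation gives $(x-\mu)/(x+x^2)=\varphi(\mu)$.

Let $H$ be a random set of $m$ distinct pairs of candidates. In $G_H$, the vector of pair coefficients is $\mathbf 1_H$, and $D^*=m+m^2/n$. Apply Lemma 3, with $N=\binom n2$, to the pair coefficients of the scheme's $2^B$ tariffs. Since $2m/(\eta^2N)=n^{-1+o(1)}$, the logarithm of the failure probability is at most
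$$\mu n\log n+O(\mu n)-(1+\eta-o(1))\,\mu n\log n,$$
which tends to $-\infty$. Hence, for some $H$, every message has divergence at least $(1-\eta)^2(m-q)$. Using $x-\mu\ge\mu$, its ratio to $D^*$ is at least
$$(1-o(1))(1-\eta)^2\,\frac{x-\mu-\eta\mu}{x+x^2}\ge(1-o(1))(1-\eta)^3\varphi(\mu).$$
Letting $\eta\to0$ proves the theorem in this case.

If $\mu\to0$, the claim follows because $\rho\le1$, $\rho$ is nonincreasing in $B$, and $\varphi$ is continuous with $\varphi(0)=1$. Passing to subsequences reduces the general case to these two. □

The lower bound also holds for the probabilities used in the experiments of [14], namely the reciprocal of the in-degree. Use 16 shared nodes per pair and $6(m-\deg(i))$ private nodes per candidate. A node shared by $i$ and $j$ is activated with probability $1-(3+\chi_{\{i\}})(3+\chi_{\{j\}})/16$. The pair coefficients are again $\mathbf 1_H$, and all $a_i$ equal $3m+\frac12$.

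**Consequence for privacy.** Take $m=n$ pairs, so that $D^*=2n$. The optimal profile reveals nothing about $H$. In contrast, given any tariff with divergence at most $\gamma D^*$, thresholding its pair coefficients at $\frac12$ recovers $H$ with at most $8\gamma n$ errors, since each error contributes at least $\frac14$ to the divergence. On these networks, a large improvement must disclose which candidates share an audience.

## 5. LONG TARIFFS

In this section, $n$ is sufficiently large, $n\log n\le B\le2^{n^{1/4}}$, and $d$ is the least integer with $\binom nd\ge B$. Since $\binom nj\ge n^{3j/4}$ for $j\le n^{1/4}$, we have $2\le d=o(n^{1/4})$. All implied constants are absolute.

**Theorem 3.** *In this range,*
$$\rho(n,B)=\Theta\Big(\frac{\sqrt d}{3^d}\cdot\frac{n\log n}B\Big),$$
*and the lower bound holds on IC networks. In particular, $\rho(n,B)$ has order $n\log n/B$ when $B$ is at most a fixed power of $n$.*

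Both directions use the identity
$$\binom ki4^{-k}=3^{-i}\Pr[\mathrm{Bin}(k,3/4)=i]. \tag{4}$$
The probability in (4) is always $O(k^{-1/2})$. For $k>2i$, it is at most $e^{-k/8}$ by Hoeffding's inequality. Thus $k\binom ki4^{-k}=O(\sqrt i\,3^{-i})$, and summing over $i>j$ gives
$$kA_j(k)4^{-k}=O(\sqrt j\,3^{-j})\qquad(j,k\ge1). \tag{5}$$

### 5.1 Proof of the Upper Bound

Let $j=\max\{1,d-2\}$. The mean and the singleton coefficients are free. We send the coefficients of sizes $2,\dots,j$ directly and approximate the rest by sampling.

**Small sets.** Because $\binom n{d-1}<B$, there are $O(dB/n)$ sets with $2\le|T|\le j$. Round their coefficients down to multiples of $L/(3^dB)$. Each takes $O(d+\log B)=O(n^{1/4})$ bits, for a total of $o(B)$. The total squared error is at most $L^2/(3^dB)$.

**Large sets.** For $|R|\ge2$, let $L_R=\bar w_RA_1(|R|)$, so that $\sum_RL_R=L$. Let $g_R$ be the indicator vector of the subsets of $R$ with more than $j$ elements. By (1), the remaining coefficients form the vector $\sum_RL_Rg_R/A_1(|R|)$.

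Put $t=\lfloor B/(16\log n)\rfloor$. Independently for each $R$, sample $Z_R$ copies of $R$, where $Z_R$ is Poisson with mean $tL_R/(|R|L)$. The estimator
$$\frac Lt\sum_RZ_R\frac{|R|}{A_1(|R|)}\,g_R$$
is unbiased. By (5), its expected squared error is
$$\frac Lt\sum_RL_R\frac{|R|\,A_j(|R|)}{A_1(|R|)^2}=O\Big(\frac{L^2\sqrt d}{t\,3^d}\Big).$$

The expected total size of the sampled sets is $t$. By Markov's inequality, some outcome has both its total size and its error at most three times their expectations. Listing its sets takes at most $3t(\lceil\log n\rceil+2)+1\le B/2$ bits. Adding the two errors and using $L^2\le nD^*$ proves the upper bound. □

### 5.2 Proof of the Lower Bound

We again use $G_H$, now with larger sets. Their coefficient vectors are not orthogonal, so we replace Lemma 3 by an exponential moment argument.

**The construction.** Set
$$r=\Big\lceil\frac{d+1}3\Big\rceil,\quad j=3r,\quad k=4r,\quad Q=\binom kj,\quad\lambda=\frac{r\ln n}8,\quad m=\Big\lceil\frac{8B}\lambda\Big\rceil.$$
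For large $n$, we have $k\le n^{1/4}$ and $m\le B\le\binom n{j-1}$. Let $H$ consist of $m$ independent uniform $k$-subsets $R_1,\dots,R_m$. Since $A_1(k)\ge r$ and $B\ge n\log n$, we have $L=mA_1(k)\ge n$.

For a $k$-set $R$, let $v_R$ be $Q^{-1/2}$ times the indicator vector of its $j$-subsets. This is a unit vector. Let $\bar v$ be its mean over uniform $R$, and put
$$u_R=v_R-\bar v,\qquad X_H=\sum_{e=1}^m u_{R_e}.$$
By Lemma 2, the size-$j$ coefficients of $G_H$ form the vector $\sqrt Q\,(X_H+m\bar v)$.

**A moment bound.** Fix $R$, let $R'$ be uniform, and put $Y=\langle v_R,v_{R'}\rangle$. By symmetry, the law of $Y$ does not depend on $R$. Also, $\mathbb EY=Q/\binom nj=o(1)$ and $\langle u_R,u_{R'}\rangle=Y-\mathbb EY$. We claim that
$$m\lambda^2\,\mathbb E[Y^2e^{\lambda Y}]=o(1). \tag{6}$$

If $|R\cap R'|<j$, then $Y=0$. For $0\le i\le r$, the event $|R\cap R'|=j+i$ has probability at most $\binom k{j+i}^2/\binom n{j+i}$. On this event,
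$$Y=\binom{j+i}j\Big/Q\le\frac{i+1}{r+1},$$
because $\binom{j+i}j/(i+1)$ is nondecreasing in $i$. Hence $e^{\lambda Y}\le n^{(i+1)/8}$. We also have
$$\binom k{j+i}\binom{j+i}j=Q\binom ri,\qquad \frac{m}{\binom n{j+i}}\le\frac{\binom n{j-1}}{\binom n{j+i}}\le\Big(\frac{2k}n\Big)^{i+1}.$$
Combining these bounds,
$$m\,\mathbb E[Y^2e^{\lambda Y}]\le\sum_{i=0}^r r^{2i}\big(2kn^{-7/8}\big)^{i+1}=O(kn^{-7/8}).$$
Since $\lambda\le k\ln n$ and $k^3\le n^{3/4}$, this proves (6).

**Good lists.** Call $H$ *good* if it satisfies the following three conditions:

(a) $W\le20L^2/n$;

(b) $\|X_H\|_2^2\ge m/2$;

(c) $\mathbb E_R\exp(\lambda\langle X_H,u_R\rangle)\le20$, where $R$ is a uniform $k$-set.

For (a), note that $W=\sum_{e,e'}A_1(|R_e\cap R_{e'}|)$. Therefore
$$\mathbb EW\le L+m^2\sum_{i=2}^k\frac{\binom ki^2}{\binom ni}\le L+\frac{L^2}n\le\frac{2L^2}n,$$
and (a) fails with probability at most $1/10$.

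For (b), the diagonal terms of $\|X_H\|_2^2$ sum to $m(1-\mathbb EY)=(1-o(1))m$. The cross terms have mean zero, and those of distinct unordered pairs are uncorrelated. Their sum has variance at most $2m^2\mathbb EY^2$, which is $o(m)$ by (6). By Chebyshev's inequality, (b) fails with probability $o(1)$.

For (c), we use $e^z\le1+z+z^2e^z$ for $z\ge0$. For every fixed $R$,
$$\mathbb E_H\exp(\lambda\langle X_H,u_R\rangle)=\big(\mathbb Ee^{\lambda(Y-\mathbb EY)}\big)^m\le\exp\big(m\lambda^2\mathbb E[Y^2e^{\lambda Y}]\big)\le2.$$
So (c) fails with probability at most $1/10$. Altogether, $H$ is good with probability at least $3/4$.

**One tariff serves few good lists.** Consider a ball of squared radius $m/8$ that contains $X_H$ for some good $H$, and fix this $H$. If $H'$ is also good and $X_{H'}$ lies in the ball, then $\|X_H-X_{H'}\|_2^2\le m/2$. By (b), this implies $\langle X_H,X_{H'}\rangle\ge m/4$. For a random $H'$, condition (c) and independence give
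$$\Pr\big[\langle X_H,X_{H'}\rangle\ge m/4\big]\le20^me^{-\lambda m/4}\le e^{-\lambda m/8}\le e^{-B}.$$

For each of the scheme's $2^B$ tariffs, take such a ball centered at $y/\sqrt Q-m\bar v$, where $y$ is the tariff's vector of size-$j$ coefficients. These balls cover good lists of total probability at most $(2/e)^B<3/4$. Thus some good $H$ lies outside all of them, and on $G_H$ every message has divergence greater than $Qm/8$.

By (a), $D^*\le21m^24^k/n$. By (4) and $j=3k/4$, we have $Q4^{-k}=\Theta(3^{-d}/\sqrt d)$. The ratio of divergence to $D^*$ is therefore at least
$$\frac{nQ}{168\,m\,4^k}=\Omega\Big(\frac{\sqrt d}{3^d}\cdot\frac{n\log n}B\Big).\qquad\square$$

## 6. WHEN ADDITIVE PRICES CANNOT BE BEATEN

### 6.1 Small Bundles

Call a tariff *$s$-local* if it is a sum of any number of functions, each depending on at most $s$ candidates. This includes every tariff made of a flat fee and bundles of size at most $s$. Let $\gamma_s(n)$ be the least $\gamma$ such that every coverage spread has an $s$-local tariff with divergence at most $\gamma D^*$. Write $\Phi$ for the standard normal distribution function and $h$ for binary entropy.

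**Theorem 4.** *For $1\le s<n$,*
$$\gamma_s(n)=\max_{2\le k\le n}\frac{A_s(k)}{A_1(k)+A_1(k)^2/n}, \tag{7}$$
*and an IC network attains this value. With $\ell=\log n$, the following hold as $n\to\infty$.*

1. *If $s=\lfloor\ell/2+z\sqrt\ell/2\rfloor$ for fixed $z\in\mathbb R$, then $\gamma_s(n)\to1-\Phi(z)$.*
2. *If $s=\lfloor\alpha\ell\rfloor$ for fixed $\alpha>0$, then*
$$\gamma_s(n)=\begin{cases}1-o(1),&\alpha<1/2,\\ n^{h(\alpha)-1+o(1)},&1/2<\alpha\le3/4,\\ n^{1-\alpha\log3+o(1)},&\alpha\ge3/4.\end{cases}$$

*Proof.* The $s$-local tariffs form the span of $\{\chi_T:|T|\le s\}$. By (1), their least divergence is
$$\sum_{|T|>s}a_T^2=\sum_{R,R'}\bar w_R\bar w_{R'}A_s(|R\cap R'|).$$
Similarly,
$$D^*=\sum_{R,R'}\bar w_R\bar w_{R'}\Big(A_1(|R\cap R'|)+\frac{A_1(|R|)A_1(|R'|)}n\Big).$$
Since $A_1$ is nondecreasing, comparing the sums term by term with $k=|R\cap R'|$ proves the upper bound in (7). For a maximizing $k$, equality holds when $k$ candidates point to one further node with probability 1 and there are no other edges.

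Now let $s\to\infty$. The terms of (7) with $k\le s$ vanish. Uniformly over $k>s$, the $k$-th term is
$$(1+o(1))\,\frac{\Pr[\mathrm{Bin}(k,1/2)>s]}{1+2^k/n}. \tag{8}$$

For the first claim, take $k=\lfloor\ell-\ell^{1/4}\rfloor$. By the central limit theorem, (8) tends to $1-\Phi(z)$. The numerator increases with $k$, so the same theorem bounds all terms with $k\le\ell+\ell^{1/4}$ by $1-\Phi(z)+o(1)$. All later terms are $o(1)$. Since $\gamma_s$ is nonincreasing in $s$, the case $\alpha<1/2$ also follows.

Let $\alpha>1/2$ and write $k=\kappa\ell$. Up to constant factors, (8) is nondecreasing for $\kappa\le1$ and decreasing for $\kappa\ge2\alpha$. Between these values, the entropy estimate for binomial tails shows that its nonzero terms equal
$$n^{1+\kappa h(\alpha/\kappa)-2\kappa+o(1)}.$$
The exponent has derivative $\log\frac\kappa{\kappa-\alpha}-2$ in $\kappa$, so it is largest at $\kappa=\max\{1,4\alpha/3\}$. Substitution gives the two remaining cases. □

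The value (7) is also approached in the LT model. Take a directed path through $k$ candidates, attach many leaves to its last node, and give every edge weight 1. As the number of leaves grows, the weight of the full $k$-set dominates.

### 6.2 Submodular Threshold Models

In the general threshold model [9], a node becomes active when a monotone function of its active in-neighbors reaches a uniformly random threshold in $(0,1]$. Even when these functions are submodular, the spread need not be a coverage function. In that case the guarantee of Theorem 2 fails completely.

**Theorem 5.** *For every scheme with $B\le2^{n/200}$ bits, there is a network of $n$ candidates and one further node, with a monotone submodular threshold function, on which $D^*>0$ and every message has divergence at least $(1-o(1))D^*$.*

*Proof.* Put $k=\lfloor n/2\rfloor$, $m=\lceil2^{n/200}\rceil$ and $N=m^2$. By Hoeffding's inequality for sampling without replacement, two random $k$-sets share more than $n/3$ elements with probability at most $e^{-n/36}$. Since $N^2e^{-n/36}\to0$, there is a family $\mathcal K$ of $N$ such sets with pairwise intersections of size at most $n/3$.

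For an $m$-subset $H\subseteq\mathcal K$, define
$$f_H(S)=\sum_{i\in S}\big(m+2^{1-k}\deg(i)\big)-\sum_{K\in H}\mathbf 1[K\subseteq S],$$
where $\deg(i)$ counts the members of $H$ that contain $i$. This function is submodular because each indicator is supermodular. It is monotone because $\deg(i)\le m$, and its values lie in $[0,2mn]$. Let all candidates point to one node with threshold function $f_H/(2mn)$. Then $\sigma(S)=|S|+f_H(S)/(2mn)$.

The function $-\mathbf 1[K\subseteq S]$ has coefficient $(-1)^{|T|}2^{-k}$ at each nonempty $T\subseteq K$, and zero elsewhere. So every singleton coefficient of $f_H$ equals $m/2$, and its higher coefficients sum to $m(k-1)2^{-k}$. Hence Lemma 1 applies, and $(p^*,L)$ does not depend on $H$.

Let $v_K$ be the unit vector with entries $(-1)^{|T|}/\sqrt{A_1(k)}$ on the sets $T\subseteq K$ of size at least 2. The higher coefficients of $\sigma$ form the vector
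$$\omega\sum_{K\in H}v_K,\qquad \omega=\frac{2^{-k}\sqrt{A_1(k)}}{2mn}.$$
For $K\ne K'$, we have $\langle v_K,v_{K'}\rangle=A_1(|K\cap K'|)/A_1(k)=O(2^{-n/6})$. As $N2^{-n/6}\to0$, the Gram matrix of these vectors is within $o(1)$ of the identity in operator norm. Therefore
$$D^*=(1+o(1))\,\omega^2m+\frac{\omega^2m^2(k-1)^2}{nA_1(k)}=(1+o(1))\,\omega^2m.$$

Project the higher coefficients of each tariff onto the span of the $v_K$, and write the projection as $\omega\sum_Ky_Kv_K$. The tariff's divergence is at least $(1-o(1))\,\omega^2\|y-\mathbf 1_H\|_2^2$. Apply Lemma 3 with $\eta=1/n$ and $q=\lceil m/\sqrt n\rceil$. The logarithm of the failure probability is at most $2m-\Omega(m\sqrt n)$. So for some $H$, every message has $\|y-\mathbf 1_H\|_2^2\ge(1-o(1))m$, as required. □

In this example $D^*$ is exponentially small. The theorem rules out a relative improvement and does not assert a large absolute error.

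## 7. CONCLUSION

Under uniform demand, a linear number of bundles improves the additive optimum of Zhu et al. by a constant factor on every coverage spread. For tariffs of nearly linear length, no other pricing rule has an asymptotically better worst-case guarantee. The guarantee needs bundles of logarithmic size, and it does not extend to submodular threshold models. The leading constant for longer tariffs, the range beyond $2^{n^{1/4}}$ bits and nonuniform demand remain open.
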